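# Exact Conditions for the Plug-In Property of Nonparametric Estimators

Claude

*Autonomous unpublished manuscript*

When can one estimator of a density, or of another infinite dimensional parameter, converge at the minimax rate and also estimate a whole family of functionals efficiently by substitution? Bickel and Ritov gave sufficient conditions and a counterexample. For continuous linear functionals on a separable reflexive Banach space we give a necessary and sufficient condition. It can hold for classes that are not even pregaussian: for bounded Lipschitz functions and heavy tailed Sobolev densities on the line we find the exact tail threshold. For uniformly pathwise differentiable nonlinear functionals, efficient estimability as a process suffices, provided some estimator attains the nonparametric rate with probability tending to one. Finally, we judge the functionals one at a time in mean square, in regular Hilbert space models whose parameter set and class of functionals have type 2. There every estimator is matched, up to a constant, by a linear one, which again gives a necessary and sufficient condition.

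*AMS subject classifications.* 62G07, 62G20, 62C20.

*Key words and phrases.* Plug-in property, efficient estimator, non-Donsker class, type 2, linear estimator.

## 1. Introduction

Suppose that $n$ observations have joint law $P_\vartheta$, $\vartheta\in\Theta$, and that $\vartheta$ can be estimated at a rate $r_n$ slower than $n^{-1/2}$. Let $\mathcal T$ be a family of real functionals, each having an efficient estimator $\tilde\tau_n$. We look for a single $\hat\vartheta_n$ with

$$
\|\hat\vartheta_n-\vartheta\|=O_p(r_n),\qquad \sqrt n\sup_{\tau\in\mathcal T}|\tau(\hat\vartheta_n)-\tilde\tau_n|=o_p(1). \tag{1.1}
$$

In the leading example $\vartheta$ is a density, $\tau(\vartheta)=\int h\vartheta$ for $h$ in a class $\mathcal H$, and $\tilde\tau_n$ is the sample mean $P_nh$.

Bickel and Ritov (2003), hereafter BR, call such a $\hat\vartheta_n$ an efficient plug-in estimator, or efficient PIE. Their main theorem (Theorem 4.1; we use the numbering of their technical report) constructs one for a Hilbert norm and linear functionals. It assumes that the errors of the $\tilde\tau_n$ admit uniform finite dimensional approximations. Their Theorem 3.2 shows that for a Sobolev ellipsoid in white noise, and $\mathcal H$ the whole unit ball, even a much weaker property fails.

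Later work has verified plug-in properties for particular estimators; see Nickl (2007), Giné and Nickl (2008, 2009) and Söhl and Trabs (2012). Smoothing or truncation can handle pregaussian classes that are not Donsker (Radulović and Wegkamp, 2000; Mendelson and Zinn, 2006; see also Bartl and Mendelson, 2025). These are sufficient conditions, for classes that carry a bounded Gaussian limit. For nonlinear functionals, van der Laan, Benkeser and Cai (2019), Qiu, Luedtke and Carone (2021) and Cho et al. (2023) construct efficient substitution estimators. Like BR, they need a second order remainder to be negligible at the estimator.

We strengthen both theorems of BR.

* **Linear functionals.** Theorem 4.1 gives a necessary and sufficient condition for (1.1), uniformly on $\Theta$. It applies to any model and any family of continuous linear functionals on a separable reflexive space. Theorem 2.1 evaluates the condition in a classical example, where it holds well beyond the pregaussian range.
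* **Nonlinear functionals.** Theorem 4.2 allows a metric loss and uniformly pathwise differentiable functionals. It turns an efficient estimator of the process $\{\tau(\vartheta)\}$, and an estimator lying within $r_n$ of $\vartheta$ with probability tending to one, into a $\Theta$-valued estimator satisfying (1.1) pointwise. No condition such as $r_n=o(n^{-1/4})$ is needed.
* **One functional at a time.** Theorem 3.1 characterizes the weaker, mean square property in regular models when the parameter set and the class have type 2. For a range of Sobolev ellipsoids in white noise where the property fails, Theorem 3.2 gives the cost of plug-in with its exact constant.

Section 2 presents the example. Section 3 treats the weak property. Section 4 contains the main results on (1.1), and Section 5 gives an algorithm.

**Conventions.** Sample and parameter spaces are Borel subsets of Polish spaces, and functionals are Borel. In Sections 2, 4 and 5, $\mathcal T$ is countable, or can be replaced by a countable subfamily without changing the suprema. Minimizers and near minimizers can then be chosen universally measurable, by the Jankov–von Neumann theorem. We twice use the minimax theorem of Fan (1953): if $X$ is compact and convex, $Y$ is convex, and $f$ is affine and continuous in $x$ and affine in $y$, then $\min_x\sup_yf=\sup_y\min_xf$.

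## 2. Density estimation with heavy tails

Fix $s>0$ and $\gamma>1$. Let $\mathcal P$ consist of the densities on $\mathbb R$ that have $L_2$-Sobolev norm of order $s$ at most $L$ and satisfy $p(x)\le L(1+|x|)^{-\gamma}$. We take $L$ large, so that $\mathcal P$ contains the density $p_\gamma\propto(1+x^2)^{-\gamma/2}$. The minimax rate in $L_2(\mathbb R)$ is $r_n=n^{-s/(2s+1)}$, and a kernel estimator attains it. Let $\mathcal H$ be the compactly supported functions bounded by 1 and with Lipschitz constant at most 1.

This class is $P$-Donsker exactly when $\sum_jP([j,j+1])^{1/2}<\infty$ (Giné and Zinn, 1986). Otherwise it is not even pregaussian, as one sees by adding tent functions on the intervals $[j,j+1]$ with arbitrary signs. For $p_\gamma$ the Donsker condition is $\gamma>2$. Plug-in has a different threshold.

**Theorem 2.1.** *There is an $L_2$-valued estimator such that, uniformly on $\mathcal P$,*

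$$
\|\hat p_n-p\|_2=O_p(r_n),\qquad \sup_{h\in\mathcal H}\Big|\int h\hat p_n-P_nh\Big|=o_p(n^{-1/2}),
$$

*if and only if*

$$
\gamma>\frac32-\frac1{2s+1}.
$$

*In that case, given any rate optimal $\tilde p_n$, one can also have $\|\hat p_n-p\|_2\le\|\tilde p_n-p\|_2+o(r_n)$ with probability tending to one.*

Thus Cauchy tails are allowed at every smoothness, although the empirical process is then unbounded in probability over $\mathcal H$. The proof is in Section 4.2.

## 3. Feasibility of weak plug-in

### 3.1. Regular models

Let $\mathcal S$ be a separable Hilbert space with orthonormal basis $(e_j)$, and let $\tau_h(\vartheta)=\langle h,\vartheta\rangle$. A *body* is a nonzero, bounded, convex, symmetric subset $\mathcal K$ of $\mathcal S$. Its gauge is denoted $\|\cdot\|_{\mathcal K}$. Its *type 2 constant* $T(\mathcal K)$ is the least $T$ such that

$$
E\Big\|\sum Z_ix_i\Big\|_{\mathcal K}^2\le T^2\sum\|x_i\|_{\mathcal K}^2
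$$

for all finite sequences in the span of $\mathcal K$. Throughout, the $Z_i$ are independent standard normal variables. Every ellipsoid has $T=1$. Balls of $L_q$ and of $L_q$-Sobolev spaces on a cube have $T<\infty$ when $2\le q<\infty$.

We assume the following, with $K$ and $L$ independent of $n$.

**A1:** $\Theta_0\subset\Theta\subset L\Theta_0$ for a body $\Theta_0$ whose span is dense in $\mathcal S$.

**A2:** There are statistics $\hat\rho(h)$, linear in $h\in\mathcal S$ up to null sets, with $E_\vartheta\hat\rho(h)=\langle h,\vartheta\rangle$ and $\operatorname{Var}_\vartheta\hat\rho(h)\le K\|h\|^2/n$ for all $\vartheta\in\Theta$.

**A3:** The model is dominated. If $\|\vartheta\|_{\Theta_0}<1$ and $u_1,\dots,u_m\in\Theta_0$, then $x\mapsto P_{\vartheta+\sum x_iu_i}$ is differentiable in quadratic mean at $0$. The Fisher information at $\vartheta$ in any direction $u$ is at most $Kn\|u\|^2$.

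In the white noise model $X_j=\vartheta_j+n^{-1/2}Z_j$ with $\Theta=\Theta_0$, these hold with $\hat\rho(h)=\sum h_jX_j$ and $K=L=1$.

For densities $p=1+\vartheta$ on $[0,1]^d$, let $\mathcal S$ be the mean zero functions in $L_2$ and $\hat\rho(h)=P_nh$. Let $\Theta=\{\vartheta\in\mathcal B:\vartheta\ge-1\}$, where $\mathcal B$ is a Sobolev ball of order greater than $d/2$. The assumptions hold with $\Theta_0$ a multiple of $\mathcal B$ so small that $|\vartheta|\le1/2$ on it.

For an estimator $\hat\vartheta$ and a bounded class $\mathcal H\subset\mathcal S$, put

$$
R(\hat\vartheta)^2=\sup_{\Theta}E_\vartheta\|\hat\vartheta-\vartheta\|^2,\qquad
D(\hat\vartheta)^2=\sup_{\Theta}\sup_{h\in\mathcal H}E_\vartheta\big(\langle h,\hat\vartheta\rangle-\hat\rho(h)\big)^2 .
$$

Passing to the absolutely convex hull of $\mathcal H$ leaves $D$ unchanged, so we take $\mathcal H$ to be a body.

**Definition 3.1.** An estimator with $R=O(r_n)$ is a *weak PIE* at rate $r_n$ if $D=O(n^{-1/2})$. It is *weakly efficient* if $D=o(n^{-1/2})$.

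The first property is the mean square one that Theorem 3.2 of BR excludes for the unit ball.

### 3.2. Reduction to linear estimators

A Hilbert–Schmidt operator $A$ defines the linear estimator $\hat\vartheta_A=\sum_j\hat\rho(A^*e_j)e_j$. By A2 the series converges almost surely, and $\langle h,\hat\vartheta_A\rangle=\hat\rho(A^*h)$ almost surely. Splitting into bias and variance gives $R(\hat\vartheta_A)\le R_n(A)$ and $D(\hat\vartheta_A)\le D_n(A)$, where

$$
\begin{aligned}
R_n(A)&=\sup_\Theta\|(I-A)\vartheta\|+\sqrt{K/n}\,\|A\|_{HS},\\
D_n(A)&=\sup_{\Theta,\mathcal H}|\langle(I-A)\vartheta,h\rangle|+\sqrt{K/n}\,\sup_{\mathcal H}\|(I-A^*)h\| .
\end{aligned}
$$

**Theorem 3.1.** *Assume A1–A3, and suppose $c=22L\,T(\Theta_0)T(\mathcal H)+K$ is finite. If some estimator has $R\le r$ and $D\le t$, where $r,t>0$, then some Hilbert–Schmidt operator $A$ has*

$$
R_n(A)\le cr,\qquad D_n(A)\le ct .
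$$

*Hence a weak PIE at rate $r_n$ exists if and only if there are operators with $R_n(A_n)=O(r_n)$ and $D_n(A_n)=O(n^{-1/2})$. The same holds for weak efficiency, with $o(n^{-1/2})$ in place of $O(n^{-1/2})$.*

The two bodies need not have common axes. Near optimality of linear estimators for a single loss is classical; see Donoho, Liu and MacGibbon (1990) and Juditsky and Nemirovski (2018). Here one operator has to serve the global loss and every $h$ at once.

The proof rests on two lemmas. The first is a form of the information inequality, which Low (1995) and BR apply in one dimension. The second uses integration by parts against a prior, as in the van Trees inequality (Gill and Levit, 1995).

Fix an estimator with $R\le r$ and $D\le t$. Its bias $B(\vartheta)=E_\vartheta\hat\vartheta-\vartheta$ satisfies

$$
\|B(\vartheta)\|\le r,\qquad |\langle B(\vartheta),h\rangle|\le t\quad(h\in\mathcal H). \tag{3.1}
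$$

**Lemma 3.1.** *If $\|\vartheta\|_{\Theta_0}<1$, there is an operator $J_\vartheta$ with*

$$
\|J_\vartheta\|_{HS}^2\le Knr^2,\qquad \sup_{\mathcal H}\|(I-J_\vartheta^*)h\|^2\le Knt^2, \tag{3.2}
$$

*such that, for $g\in\mathcal S$ and $u_i$ in the span of $\Theta_0$, the map $x\mapsto\langle B(\vartheta+\sum x_iu_i),g\rangle$ is differentiable at $0$ with partial derivatives $\langle(J_\vartheta-I)u_i,g\rangle$.*

*Proof.* Let $S(u)$ be the score at $\vartheta$ in direction $u$. It is linear in $u$ and extends to $\mathcal S$ with $ES(u)^2\le Kn\|u\|^2$.

Let $Y$ be a statistic whose second moment is bounded on $\Theta$, and let $p_x$ be the densities of the submodel. Then

$$
E_xY-E_0Y=\int Y(\sqrt{p_x}+\sqrt{p_0})(\sqrt{p_x}-\sqrt{p_0}),
$$

and $Y\sqrt{p_x}\to Y\sqrt{p_0}$ weakly in $L_2$. So $E_xY$ is differentiable at $0$, with partial derivatives $\operatorname{Cov}(Y,S(u_i))$.

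Define $\langle J_\vartheta u,g\rangle=\operatorname{Cov}(\langle g,\hat\vartheta\rangle,S(u))$. Cauchy–Schwarz gives $\|J_\vartheta^*g\|^2\le Kn\operatorname{Var}\langle g,\hat\vartheta\rangle$, and summing over $g=e_j$ proves the first bound. Taking $Y=\hat\rho(h)$ shows that $\operatorname{Cov}(\hat\rho(h),S(u))=\langle u,h\rangle$. Therefore

$$
\langle(J_\vartheta-I)u,h\rangle=\operatorname{Cov}\big(\langle h,\hat\vartheta\rangle-\hat\rho(h),S(u)\big),
$$

which proves the second. ∎

**Lemma 3.2.** *Let $\mathcal G$ be a body with $|\langle B(\vartheta),g\rangle|\le1$ on $\Theta_0\times\mathcal G$. Suppose that $U(x)=\sum_{i\le m}x_iu_i$ and $V(x)=\sum_{i\le m}x_iv_i$ satisfy $\|U(x)\|_{\Theta_0}\le\ell|x|$ and $\|V(x)\|_{\mathcal G}\le\ell|x|$ for all $x\in\mathbb R^m$. Then for $\sigma>0$ and $0<\eta<1$,*

$$
P\{\sigma\|U(Z)\|_{\Theta_0}\le1-\eta\}\ \inf_{\|\vartheta\|_{\Theta_0}<1}\sum_i\langle(I-J_\vartheta)u_i,v_i\rangle
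\le\frac{E\|V(Z)\|_{\mathcal G}}{\sigma}+\frac{\ell^2}{\eta}.
$$

*Proof.* We may assume that the infimum is positive. Put

$$
\chi(x)=\min\{1,(1-\sigma\|U(x)\|_{\Theta_0})_+/\eta\},
$$

so that $|\nabla\chi|\le\sigma\ell/\eta$ almost everywhere. On the open convex set $\{\chi>0\}$, the function $\langle B(\sigma U(x)),v_i\rangle$ is bounded and has bounded gradient, by Lemma 3.1. Its product $F_i$ with $\chi$, extended by zero, is thus bounded and Lipschitz on $\mathbb R^m$.

Summing the identities $EZ_iF_i(Z)=E\partial_iF_i(Z)$ gives

$$
\sigma E\Big[\chi\sum_i\langle(I-J)u_i,v_i\rangle\Big]
=E\big[\mathbf 1_{\{\chi>0\}}\langle B,V(\nabla\chi)\rangle\big]-E\big[\chi\langle B,V(Z)\rangle\big].
$$

Here $\chi$ is evaluated at $Z$, and $B$ and $J$ at $\sigma U(Z)$. The right side is at most $\sigma\ell^2/\eta+E\|V(Z)\|_{\mathcal G}$. Finally, $\chi=1$ on the event in the statement. ∎

*Proof of Theorem 3.1.* Write $T_1=T(\Theta_0)$ and $T_2=T(\mathcal H)$. Let $\mathcal U$ be the unit ball of $\mathcal S$, and set $\mathcal G=\mathcal H/(2t)+\mathcal U/(2r)$. By (3.1), Lemma 3.2 applies to $\mathcal G$.

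Take finitely many $\vartheta_i\in\Theta_0$ and $g_i=h_i/(2t)+f_i/(2r)\in\mathcal G$, and weights $w_i\ge0$ with sum one. Put $u_i=\sqrt{w_i}\,\vartheta_i$ and $v_i=\sqrt{w_i}\,g_i$. By Cauchy–Schwarz we may take $\ell=1$. Since $E\|U(Z)\|_{\Theta_0}^2\le T_1^2$, we have $P\{\|U(Z)\|_{\Theta_0}\le2T_1\}\ge3/4$. Also

$$
\|V(Z)\|_{\mathcal G}\le\max\Big\{\Big\|\sum\sqrt{w_i}Z_ih_i\Big\|_{\mathcal H},\ \Big\|\sum\sqrt{w_i}Z_if_i\Big\|\Big\},
$$

so $E\|V(Z)\|_{\mathcal G}\le(T_2^2+1)^{1/2}\le\sqrt2\,T_2$. With $\sigma=1/(4T_1)$ and $\eta=1/2$, the lemma yields

$$
\inf_\vartheta\sum_iw_i\langle(I-J_\vartheta)\vartheta_i,g_i\rangle\le\tfrac43(4\sqrt2\,T_1T_2+2)\le11T_1T_2. \tag{3.3}
$$

Let $\mathcal A$ be the set of operators obeying the two bounds (3.2). It is convex, weakly compact in the space of Hilbert–Schmidt operators, and contains every $J_\vartheta$. Apply the minimax theorem to $\mathcal A$ and the finitely supported probability measures on $\Theta_0\times\mathcal G$. By (3.3), a single $A\in\mathcal A$ satisfies

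$$
\langle(I-A)\vartheta,g\rangle\le11T_1T_2\qquad\text{for all }\vartheta\in\Theta_0,\ g\in\mathcal G .
$$

Thus on $\Theta$ we have $\|(I-A)\vartheta\|\le22LT_1T_2r$ and $|\langle(I-A)\vartheta,h\rangle|\le22LT_1T_2t$. Because $A\in\mathcal A$, the remaining terms of $R_n(A)$ and $D_n(A)$ are at most $Kr$ and $Kt$. ∎

### 3.3. Ellipsoids

Let $\Theta_0=\{\sum\vartheta_j^2/a_j^2\le1\}$ and $\mathcal H=\{\sum h_j^2/b_j^2\le1\}$, where $(a_j)$ and $(b_j)$ are positive and bounded.

**Corollary 3.1.** *Under A1–A3, there are estimators with $R=O(r_n)$ and $D=O(t_n)$ if and only if, for some $C$,*

$$
\#\{j:\ a_j>Cr_n\ \text{ or }\ (a_j+n^{-1/2})b_j>Ct_n\}=O(nr_n^2).
$$

*Proof.* For sufficiency, let $A$ be the projection on the coordinates counted. For necessity, the operator of Theorem 3.1 has $|1-A_{jj}|a_j=O(r_n)$ and $|1-A_{jj}|(a_j+n^{-1/2})b_j=O(t_n)$, uniformly in $j$. For large $C$, every index counted then has $A_{jj}\ge1/2$. There are at most $4\|A\|_{HS}^2=O(nr_n^2)$ such indices. ∎

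Take $a_j\asymp j^{-\alpha}$, $r_n=n^{-\alpha/(2\alpha+1)}$ and $b_j$ nonincreasing. A weak PIE exists exactly when $b_j=O(j^{-1/2})$, and a weakly efficient one exactly when $b_j=o(j^{-1/2})$. Both conditions are weaker than pregaussianity, which in white noise means $\sum b_j^2<\infty$.

For larger classes we can find the exact cost of plug-in.

**Theorem 3.2.** *In the white noise model let $\Theta=\Theta_0$, $a_j=j^{-\alpha}$ and $b_j=j^{-\beta}$, with $\alpha>0$ and $\beta\ge0$. Put $\nu=\alpha+\beta$ and $N=t_n^{-1/\nu}$. If $n^{1/(2\alpha+1)}\ll N\ll n^{1/(2\alpha)}$, then, with the infimum over all estimators,*

$$
\inf\{R(\hat\vartheta)^2:D(\hat\vartheta)\le t_n\}\sim\frac{2\nu^2}{(\nu+1)(2\nu+1)}\,\frac Nn .
$$

*This covers $t_n=\kappa n^{-1/2}$, for any $\kappa>0$, when $0<\beta<1/2$.*

The optimal weights have the form found by Pinsker (1980). For $\beta=0$, the order of the corresponding trade-off between integrated bias and variance is due to Derumigny and Schmidt-Hieber (2023).

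*Proof.* Let $\lambda_j=(1-(j/N)^\nu)_+$. Then $\sum\lambda_j^2\sim N\int_0^1(1-x^\nu)^2dx$, and the integral is the stated constant. The estimator $(\lambda_jX_j)$ has

$$
R^2\le N^{-2\alpha}+n^{-1}\sum\lambda_j^2,\qquad D^2\le t_n^2(1+N^{2\alpha}/n).
$$

Here $N^{-2\alpha}=o(N/n)$ and $N^{2\alpha}=o(n)$. Replacing $N$ by $(1+\epsilon)N$ and letting $\epsilon\downarrow0$ gives the upper bound.

For the lower bound, let $\Sigma=\sum\lambda_j(1-\lambda_j)\asymp N$ and $w_j=\lambda_j(1-\lambda_j)/\Sigma$. Apply Lemma 3.2 with $\mathcal G=\mathcal H/t_n$, $u_j=\sqrt{w_j}\,a_je_j$ and $v_j=\sqrt{w_j}\,b_je_j/t_n$, for $j<N$. Then $\ell^2=\max w_j\to0$. Both $\|U(Z)\|^2_{\Theta_0}$ and $\|V(Z)\|^2_{\mathcal G}$ equal $\sum w_jZ_j^2$, which has mean one and tends to one in probability.

Take $\sigma=1-2\eta$, and let $n\to\infty$ and then $\eta\downarrow0$. Since $a_jb_j/t_n=1/(1-\lambda_j)$, some $J=J_\vartheta$ satisfies

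$$
\sum\lambda_j(1-J_{jj})\le(1+o(1))\Sigma,
$$

where the $o(1)$ does not depend on the estimator. Hence $\sum\lambda_jJ_{jj}\ge\sum\lambda_j^2-o(N)$. Cauchy–Schwarz and (3.2), with $K=1$, give $nR^2\ge\|J\|_{HS}^2\ge(1-o(1))\sum\lambda_j^2$. ∎

### 3.4. The role of type 2

The assumption on $\mathcal H$ in Theorem 3.1 cannot be dropped. In white noise with $a_j=j^{-\alpha}$, let $\mathcal H$ be the absolutely convex hull of the vectors $e_j/\log(j+1)$.

Keep $X_j$ for $j\le n^{1/(2\alpha+1)}$, and soft threshold the other coordinates at $2\{\log(j+1)/n\}^{1/2}$. A thresholded coordinate has risk at most $\vartheta_j^2+n^{-1}(j+1)^{-2}$, by the standard bound of Donoho and Johnstone (1994). So the estimator is rate optimal, and $D=O((n\log n)^{-1/2})$.

On the other hand, a linear estimator with $D=O(n^{-1/2})$ has $A_{jj}\ge1/2$ for $n^{1/(2\alpha)-o(1)}$ indices, so its variance is too large. We do not have a geometric characterization of the weak property for classes without type 2. The next section needs no such restriction.

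## 4. Minimax rates and efficient plug-in

### 4.1. Main results

The model is now arbitrary, and A1–A3 are dropped. For a candidate value $u$ of the parameter, write

$$
\Delta_n(u)=\sqrt n\sup_{\tau\in\mathcal T}|\tau(u)-\tilde\tau_n| .
$$

**Definition 4.1.** An estimator is an *efficient PIE* at rate $r_n$ if $\|\hat\vartheta_n-\vartheta\|=O_p(r_n)$ and $\Delta_n(\hat\vartheta_n)=o_p(1)$, uniformly on $\Theta$.

Let $\Theta$ lie in a separable reflexive Banach space $\mathcal S$, such as $L_q$ with $1<q<\infty$, and let $\mathcal T\subset\mathcal S^*$. Estimators take values in $\mathcal S$. Define

$$
\omega_n(\vartheta,r)=\sqrt n\,\sup\Big\{\sum\lambda_i\big(\tilde\tau_{i,n}-\tau_i(\vartheta)\big)-r\Big\|\sum\lambda_i\tau_i\Big\|_{\mathcal S^*}\Big\}.
$$

The supremum is over finite families $\tau_i\in\mathcal T$ and coefficients with $\sum|\lambda_i|\le1$. For densities and $L_2$ loss, $\omega_n$ is the supremum of $\sqrt n\{(P_n-P)h-r\|h\|_2\}$ over the absolutely convex hull of $\mathcal H$. It measures the oscillation of the empirical process at the single scale $1/(\sqrt n\,r)$.

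**Theorem 4.1.** *Suppose that $\|\tilde\vartheta_n-\vartheta\|=O_p(r_n)$, uniformly on $\Theta$, for some estimator $\tilde\vartheta_n$.*

*(i) An efficient PIE at rate $r_n$ exists if and only if*

$$
\lim_{C\to\infty}\ \sup_{\delta>0}\ \limsup_n\ \sup_{\vartheta\in\Theta}P_\vartheta\{\omega_n(\vartheta,Cr_n)>\delta\}=0. \tag{4.1}
$$

*(ii) Suppose that $\mathcal S$ is a Hilbert space and that $\omega_n(\vartheta,s_n)=o_p(1)$ uniformly, for some $s_n=o(r_n)$. Then the PIE can be chosen so that*

$$
\inf_\Theta P_\vartheta\{\|\hat\vartheta_n-\vartheta\|\le\|\tilde\vartheta_n-\vartheta\|+s_n\}\to1 .
$$

Part (ii) preserves the constant in the loss of $\tilde\vartheta_n$ as well as its rate. The proof uses the following identity.

**Lemma 4.1.** $\ \omega_n(\vartheta,r)=\min\{\Delta_n(u):\|u-\vartheta\|\le r\}$.

*Proof.* Let $f(u,\lambda)=\sqrt n\sum\lambda_i(\tilde\tau_{i,n}-\tau_i(u))$. The ball $\{\|u-\vartheta\|\le r\}$ is weakly compact, and $f$ is affine in each variable and weakly continuous in $u$. Now $\sup_\lambda f=\Delta_n(u)$, while $\sup_\lambda\min_uf=\omega_n(\vartheta,r)$. The minimax theorem completes the proof. ∎

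*Proof of Theorem 4.1.* If $\|\hat\vartheta_n-\vartheta\|\le Cr_n$, the lemma gives $\omega_n(\vartheta,Cr_n)\le\Delta_n(\hat\vartheta_n)$. Hence

$$
P_\vartheta\{\omega_n(\vartheta,Cr_n)>\delta\}\le P_\vartheta\{\|\hat\vartheta_n-\vartheta\|>Cr_n\}+P_\vartheta\{\Delta_n(\hat\vartheta_n)>\delta\},
$$

so (4.1) is necessary.

Conversely, let $\eta(C)$ be the quantity whose limit is taken in (4.1). Choose $n_j\uparrow\infty$ such that, for $n\ge n_j$ and $C=1,\dots,j$,

$$
\sup_\Theta P_\vartheta\{\omega_n(\vartheta,Cr_n)>1/j\}\le\eta(C)+1/j .
$$

Put $\varepsilon_n=1/j$ for $n_j\le n<n_{j+1}$. The set $F_n=\{u:\Delta_n(u)\le\varepsilon_n\}$ is closed, convex and determined by the data. Let $\hat\vartheta_n$ be a point of $F_n$ nearest to $\tilde\vartheta_n$, and let $\hat\vartheta_n=\tilde\vartheta_n$ if $F_n$ is empty.

Fix an integer $C$. By the lemma, $F_n$ contains a point within $Cr_n$ of $\vartheta$ with probability at least $1-\eta(C)-o(1)$, uniformly. On that event,

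$$
\Delta_n(\hat\vartheta_n)\le\varepsilon_n,\qquad\|\hat\vartheta_n-\vartheta\|\le2\|\tilde\vartheta_n-\vartheta\|+Cr_n .
$$

Letting $C\to\infty$ proves (i).

For (ii), choose instead $\varepsilon_n\to0$ with $\sup_\Theta P_\vartheta\{\omega_n(\vartheta,s_n)>\varepsilon_n\}\to0$. The projection $\Pi$ on a nonempty closed convex subset of a Hilbert space is nonexpansive. Therefore

$$
\|\Pi\tilde\vartheta_n-\vartheta\|\le\|\tilde\vartheta_n-\vartheta\|+\|\Pi\vartheta-\vartheta\| .
$$

When $\omega_n(\vartheta,s_n)\le\varepsilon_n$, the set $F_n$ is nonempty and the last term is at most $s_n$. ∎

Comparing a minimum distance estimator with an unobservable point near $\vartheta$ is the idea of BR. Their assumptions serve to produce one such point $\vartheta^*$, by a finite dimensional correction, with $\|\vartheta^*-\vartheta\|=o_p(r_n)$ and $\Delta_n(\vartheta^*)=o_p(1)$. So for continuous functionals their assumptions, read uniformly on $\Theta$, imply the hypothesis of (ii).

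We turn to nonlinear functionals. Let $\Theta$ lie in a metric space $(\mathcal S,d)$, and let the members of $\mathcal T$ be defined on $\Theta$. The following conditions concern one point $\vartheta$.

**B1:** There are a linear subspace $H$ of a separable Hilbert space and elements $\phi_\tau$ of its closure with the following property. For each $g\in H$ there is a path $\vartheta_{t,g}\in\Theta$ such that, as $t\downarrow0$,

$$
d(\vartheta_{t,g},\vartheta)=O(t),\qquad \sup_{\mathcal T}|\tau(\vartheta_{t,g})-\tau(\vartheta)-t\langle\phi_\tau,g\rangle|=o(t).
$$

**B2:** Under $P_\vartheta$, the process $\sqrt n(\tilde\tau_n-\tau(\vartheta))$ converges weakly in $\ell^\infty(\mathcal T)$ to a tight centered Gaussian process with covariance $\langle\phi_\tau,\phi_{\tau'}\rangle$.

When $H$ is the tangent space, the $\phi_\tau$ are the efficient influence functions, and B2 says that the process attains the information bound. If any substitution estimator attains that bound, then B2 holds for it. So B2 is necessary for that goal.

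**Theorem 4.2.** *Let $\sqrt n\,r_n\to\infty$, and let $\tilde\vartheta_n$ be an estimator. There is a $\Theta$-valued estimator $\hat\vartheta_n$ such that*

$$
P_\vartheta\{d(\hat\vartheta_n,\vartheta)\le(2+o(1))r_n\}\to1,\qquad \Delta_n(\hat\vartheta_n)=o_p(1),
$$

*at every $\vartheta$ where B1 and B2 hold and $P_\vartheta\{d(\tilde\vartheta_n,\vartheta)\le r_n\}\to1$.*

*Proof.* Choose $s_n$ with $n^{-1/2}\ll s_n\ll r_n$. Let $\hat\vartheta_n$ minimize $\Delta_n$, to within $1/n$, over $\{u\in\Theta:d(u,\tilde\vartheta_n)\le r_n+s_n\}$. Choose it arbitrarily if this set is empty.

With probability tending to one, the set contains every $u\in\Theta$ with $d(u,\vartheta)\le s_n$, and all its points lie within $2r_n+s_n$ of $\vartheta$. It therefore suffices to prove that

$$
\inf\{\Delta_n(u):u\in\Theta,\ d(u,\vartheta)\le s_n\}=o_p(1). \tag{4.2}
$$

Write $\dot\psi(g)=(\langle\phi_\tau,g\rangle)_{\tau\in\mathcal T}$. The limit in B2 has bounded variances, so $\dot\psi$ is a bounded linear map into $\ell^\infty(\mathcal T)$. We first recall why the limit lies in the closure of $\dot\psi(H)$.

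Take an orthonormal basis $(g_i)$ of the closure of $H$ consisting of elements of $H$. Realize the limit as $G(\tau)=\sum Z_i\langle\phi_\tau,g_i\rangle$. By tightness and Fernique's theorem, $G$ is Bochner integrable. Its conditional expectation given $Z_1,\dots,Z_m$ is $\dot\psi(\sum_{i\le m}Z_ig_i)$, and this converges to $G$ in norm, almost surely, by the martingale convergence theorem.

Since $\dot\psi(H)$ is separable, for each $\delta>0$ there is thus a finite set $H_\delta\subset H$ with

$$
P\Big\{\min_{g\in H_\delta}\|G-\dot\psi(g)\|_\infty<\delta\Big\}>1-\delta .
$$

The condition on $G$ defines an open set. By B2 and the portmanteau theorem, the inequality holds for large $n$ with $\sqrt n(\tilde\tau_n-\tau(\vartheta))$ in place of $G$.

Now apply B1 with $t=n^{-1/2}$ to the finitely many $g\in H_\delta$. For large $n$, all the points $\vartheta_{t,g}$ lie within $s_n$ of $\vartheta$, and with probability greater than $1-\delta$ one of them has $\Delta_n<2\delta$. This proves (4.2). ∎

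If only $d(\tilde\vartheta_n,\vartheta)=O_p(r_n)$ is known, the theorem applies at any rate $a_nr_n$ with $a_n\to\infty$. Alternatively, (4.2) and the construction in Theorem 4.1, with an approximately nearest point, retain the rate $O_p(r_n)$. The tolerance $\varepsilon_n$ may then depend on $\vartheta$, as may the sequence $b_n$ in the proof of BR.

### 4.2. Examples

**A quadratic functional.** Let $\Theta$ be the densities in a Hölder ball of order $s\in(1/4,1/2)$ on $[0,1]$. Let $\mathcal T$ consist of the values of the distribution function together with $\int p^2$, and let $d$ be the uniform distance.

At a positive density $p$ interior to the ball, the paths $p+tu$, with $u$ smooth and $\int u=0$, verify B1. The empirical distribution function and an efficient estimator of $\int p^2$ (Bickel and Ritov, 1988; Laurent, 1996) verify B2. A histogram is within $C(\log n/n)^{s/(2s+1)}$ of $p$ with probability tending to one.

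Theorem 4.2 gives a density in $\Theta$ that converges at this rate and is efficient for all of $\mathcal T$, at every such $p$. The treatment of nonlinear functionals in BR would require $\|\hat p_n-p\|_2^2=o_p(n^{-1/2})$, which is faster than the minimax rate here.

**Heavy tails: proof of Theorem 2.1.** Put $k=nr_n^2=n^{1/(2s+1)}$.

*Sufficiency.* Choose $\kappa\in(0,1/2)$ with $3/2-\gamma<\kappa<1/(2s+1)$. Then choose $\eta\in(0,1)$ so small that

$$
\kappa<\frac{1-\eta}{2s+1},\qquad 1-2\kappa<(2-\eta)(\gamma-1). \tag{4.3}
$$

Let $S_0=[-1,1)$ and $S_l=[-2^l,2^l)\setminus[-2^{l-1},2^{l-1})$ for $l\ge1$. Uniformly on $\mathcal P$, $P(S_l)\le Cm_l$, where $m_l=2^{-l(\gamma-1)}$. Cut $S_l$ into intervals $I$ of length $w_l$, the largest power of 2 not exceeding $(m_l/k)^{1-\eta}$. Define

$$
u=\sum_I\frac{(P_n-P)(I)}{|I|}\mathbf 1_I .
$$

Then

$$
E\|u\|_2^2\le\frac Cn\sum_l\frac{m_l}{w_l}\le C'k^{-\eta}r_n^2 .
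$$

So $\|u\|_2\le s_n:=k^{-\eta/4}r_n$ with probability tending to one, uniformly.

If $\bar h_I$ is the Lebesgue average of $h$ on $I$, then

$$
P_nh-\int h(p+u)=\sum_I\int_I(h-\bar h_I)\,d(P_n-P).
$$

By integration by parts, the term for $I$ is bounded in absolute value, for all $h\in\mathcal H$, by

$$
|I|\,|(P_n-P)(I)|+\int_I|(P_n-P)(I\cap(-\infty,x])|\,dx .
$$

This has mean at most $2|I|\min\{2P(I),(P(I)/n)^{1/2}\}$. Summing within each $S_l$, with Cauchy–Schwarz for the second bound, gives

$$
E\Delta_n(p+u)\le C\sum_l\min\{\sqrt n\,w_lm_l,\ (2^lw_lm_l)^{1/2}\}.
$$

Use $\min(x,y)\le x^\lambda y^{1-\lambda}$ with $\lambda=\kappa/(1-\kappa)$. The $l$th term is at most a constant times

$$
\Big[n^\kappa k^{-(1-\eta)}\,2^{\,l\{1-2\kappa-(2-\eta)(\gamma-1)\}}\Big]^{(1+\lambda)/2}.
$$

By (4.3) the sum tends to zero. Lemma 4.1 gives $\omega_n(p,s_n)=o_p(1)$ uniformly, and Theorem 4.1(ii) applies.

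*Necessity.* Suppose $1<\gamma\le3/2-1/(2s+1)$, and sample from $p_\gamma$. Fix $C$. For a constant $c\in(0,1)$ to be chosen, put

$$
M=(n/k)^{1/(2\gamma-1)},\qquad m=M^{1-\gamma},\qquad w=cm/k .
$$

The assumption on $\gamma$ says that $M\ge\sqrt n$. Also $nwM^{-\gamma}=c$, $mw=cM/n$ and $nm\to\infty$.

Place $\lfloor M/w\rfloor$ disjoint intervals of length $w$ in $[M,2M]$. On each interval $I$ that contains an observation, let $h(x)=\operatorname{dist}(x,I^c)$. Let $h=0$ elsewhere. Then $h\in\mathcal H$.

The number of observations in $[M,2M]$, and the number in the middle halves of the intervals, are binomial with means of order $nm$. Hence, with probability tending to one and with constants $c_1,C_1$ not depending on $c$,

$$
P_nh\ge c_1mw,\qquad Ph\le C_1nm\,w^2M^{-\gamma}=C_1c\,mw,\qquad r_n^2\|h\|_2^2\le C_1kmw^3=C_1c\,m^2w^2 .
$$

Choose $c$ so that $C_1c+C\sqrt{C_1c}\le c_1/2$. With probability tending to one,

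$$
\omega_n(p_\gamma,Cr_n)\ge\tfrac12c_1\sqrt n\,mw=\tfrac12c_1c\,M/\sqrt n\ge\tfrac12c_1c .
$$

Since $C$ was arbitrary, (4.1) fails. ∎

## 5. Construction of the estimates

In a Hilbert space, the projection in Theorem 4.1 can be replaced by finitely many elementary corrections. The procedure is a version of the relaxation method for linear inequalities (Agmon, 1954).

Let $\tau_h=\langle h,\cdot\rangle$ with $\|h\|\le1$ for $h\in\mathcal H$. Assume the hypothesis of Theorem 4.1 and (4.1). Take $\varepsilon_n$ from the proof of that theorem, and put $\delta=\varepsilon_n/\sqrt n$. Start from $u=\tilde\vartheta_n$. As long as some $h\in\mathcal H$ has $|\tilde\tau_{h,n}-\langle h,u\rangle|>2\delta$, replace $u$ by

$$
u'=u+\delta\,\operatorname{sign}(\tilde\tau_{h,n}-\langle h,u\rangle)\,h .
$$

**Theorem 5.1.** *Under these assumptions the procedure stops after $O_p(nr_n^2/\varepsilon_n^2)$ steps. Its output, defined as $\tilde\vartheta_n$ if it does not stop, is an efficient PIE at rate $r_n$.*

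*Proof.* Let $v$ be the point of $F_n$ nearest to $\vartheta$. By the proof of Theorem 4.1, it exists with probability tending to one and $\|v-\vartheta\|=O_p(r_n)$, both uniformly. At each step, $\langle h,v-u\rangle$ has the sign used in the update and exceeds $\delta$ in absolute value. So

$$
\|u'-v\|^2\le\|u-v\|^2-\delta^2 .
$$

There are therefore at most $\|\tilde\vartheta_n-v\|^2/\delta^2$ steps. The final point has $\Delta_n\le2\varepsilon_n$ and lies within $\|\tilde\vartheta_n-\vartheta\|+2\|v-\vartheta\|$ of $\vartheta$. ∎
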